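# A short convergence proof for the smoothing of risk-averse equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Market equilibria in which the agents hedge with the average value-at-risk lead to variational inequalities with set-valued operators. Luna, Sagastizábal and Solodov showed that, for finitely many scenarios and smooth convex costs, such problems can be approached by smoothing. When the smoothing parameter and the residual tend to zero, accumulation points of inexact solutions of the smoothed problems solve the original one. We give a short, self-contained proof of this theorem, for both the game and the complementarity models. The proof passes to the limit in one scalar equation per agent and never compares the values of the smoothed and the original risk measures. It also covers smoothing kernels with no first moment. We include short proofs of the two companion results: convergence for continuously convergent convex smoothings, and existence of an equilibrium of the game when the strategy sets are compact and convex and the game is feasible.

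**Keywords** stochastic equilibrium · average value-at-risk · smoothing · variational inequality · generalized Nash game

**Mathematics Subject Classification** 65K10 · 90C33 · 49J53

## 1 Introduction

In electricity and gas markets, firms commit to investments before demand is known, and their production decisions are linked by market clearing. If the firms measure risk by the average value-at-risk (*AVaR* [14]), an equilibrium is described by a variational inequality (VI) whose operator is set-valued. Luna, Sagastizábal and Solodov [11] make this problem tractable by replacing the positive-part function inside *AVaR* with a smoothing of the Chen–Mangasarian class [7]. Their main result, [11, Theorem 2], says that for a finite sample space, inexact solutions of the smoothed VIs can accumulate only at solutions of the original VI, as the smoothing parameter and the residual vanish.

The proof in [11] goes through function values. An estimate from [7] is used to show that the smoothed minimand is coercive, and that the smoothed risk measures converge uniformly, hence continuously. A theorem on value functions [9] gives their differentiability. Gradient consistency then turns convergence of values into convergence of gradients, and outer semicontinuity of the normal cone completes the argument. General theories of this passage from values to gradients can be found in [6, 15], and for risk measures in [10]. Smoothing of other risk-averse games is studied in [8, 13].

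We show that convergence of values can be left out. The gradient of the smoothed *AVaR* is described by a threshold and by scenario weights in $[0,1]$ with a prescribed mean. Thresholds and weights are bounded, and their limits describe in the same way a subgradient of *AVaR*. One inequality, Proposition 1 below, justifies both descriptions. It also yields attainment of the minimum and differentiability. Apart from that inequality, the proof needs only the intermediate value theorem, the Bolzano–Weierstrass theorem, and the elementary properties of the projection onto a convex set.

The ingredients have precedents. Proposition 1 is the easy direction of the subdifferential formula for optimized certainty equivalents [4, 5], and we reprove it. The equation for the threshold appears in [3, 8]. For equiprobable scenarios, its solution gives the "soft top-$k$" weights of machine learning [1, 16]. Their limit as the smoothing vanishes is identified in [1] for the logistic kernel, and in [2] for the Laplace kernel and distinct entries. In optimization, limits of smoothed stationary points with the threshold kept as a variable are considered in [12, 17], and optimality conditions with explicit multipliers are central to [15]. Our contribution is the observation that a limit of this kind, taken with ties allowed and with moving losses, is enough to prove the whole convergence theorem of [11].

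Section 2 describes the models and their VIs. The main proof is in Section 3. Section 4, on which that proof does not depend, treats general smoothings and existence.

We write $[t]^+=\max\{0,t\}$, and $\partial\psi(y)$ for the set of vectors $w$ such that $\psi(y')\ge\psi(y)+\langle w,y'-y\rangle$ for all $y'$. The projection $P_C$ onto a nonempty closed convex set $C$ is continuous, and $\bar x=P_C(\bar x-\bar v)$ holds if and only if $\bar x\in C$ and $\langle \bar v,x-\bar x\rangle\ge0$ for all $x\in C$. A point $\bar x$ *solves* $\mathrm{VI}(F,C)$ if these equivalent conditions hold for some $\bar v\in F(\bar x)$.

## 2 Risk-Averse Equilibria as Variational Inequalities

### 2.1 The Risk Measures

There are $K$ scenarios, with probabilities $p=(p_1,\dots,p_K)$, so that a random loss is a vector $y\in\mathbb R^K$ and $\mathbb E[y]=\langle p,y\rangle$. For $\varepsilon\in(0,1)$ and a convex function $\sigma:\mathbb R\to\mathbb R$, let

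$$
A_\sigma(y):=\inf_{u\in\mathbb R}g(y,u),\qquad g(y,u):=u+\frac1{1-\varepsilon}\sum_{k=1}^Kp_k\,\sigma(y_k-u). \tag{1}
$$

The choice $\sigma=[\cdot]^+$ defines $AVaR_\varepsilon$.

The smoothings in [7, 11] are $\sigma_\tau(t)=\int_{-\infty}^t\int_{-\infty}^{r}\tau^{-1}d(\xi/\tau)\,d\xi\,dr$, for $\tau>0$ and a piecewise continuous probability density $d$ with finite first moment. Denoting by $G$ the distribution function of $d$, we shall use only that

$$
\sigma_\tau'(t)=G(t/\tau),\quad\text{with } G \text{ continuous and nondecreasing},\quad G(-\infty)=0,\quad G(+\infty)=1. \tag{2}
$$

In particular, $\sigma_\tau$ is convex. The choice $\sigma=\sigma_\tau$ in (1) defines ${}^\tau\!AVaR_\varepsilon$.

Agent $i\in\{1,\dots,N\}$ has parameters $\varepsilon^i\in(0,1)$ and $\kappa^i\in[0,1]$. The agent's original and smoothed risk measures are

$$
\rho^i:=(1-\kappa^i)\,\mathbb E+\kappa^i AVaR_{\varepsilon^i},\qquad
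\rho^i_\tau:=(1-\kappa^i)\,\mathbb E+\kappa^i\;{}^\tau\!AVaR_{\varepsilon^i}. \tag{3}
$$

### 2.2 The Game and the Complementarity Model

Agent $i$ chooses an investment $z^i$ and productions $q^i=(q_k^i)_{k=1}^K$, with $(z^i,q^i_k)$ in a closed convex set $X^i_k$. The investment cost $I^i$ is convex and continuously differentiable. The production cost $c_k^i(q_k)$ may depend on the productions $q_k=(q_k^1,\dots,q_k^N)$ of all the agents. It is continuous, it is convex in $q^i_k$, and its partial gradient in $q^i_k$ exists and is continuous. Market clearing reads $H_k(q_k):=\sum_{l=1}^Nh_k^l(q_k^l)\le0$, with affine functions $h^l_k$.

In both models of [11], agent $i$ minimizes $I^i(z^i)+\rho^i(Y^i(x))$ for a certain loss vector $Y^i(x)\in\mathbb R^K$.

- In the *generalized Nash game* (GNEP), $x=(z,q)$ and $Y^i_k(x)=c^i_k(q_k)$. The set $C$ is defined by the constraints $(z^i,q^i_k)\in X^i_k$ and $H_k(q_k)\le0$, for all $i$ and $k$.
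- In the *mixed complementarity model* (MCP), $x=(z,q,\pi)$ includes the prices, and $Y^i_k(x)=c^i_k(q_k)-\langle\pi_k,h^i_k(q^i_k)\rangle$. The set $C$ is defined by the constraints $(z^i,q^i_k)\in X^i_k$ and $\pi_k\ge0$, for all $i$ and $k$.

Let $a(x)$ be the vector with $\nabla I^i(z^i)$ in each block $z^i$, zero in the blocks $q^i_k$ and, for the MCP, $-H_k(q_k)$ in each block $\pi_k$. Let $B^i(x)$ be the matrix sending $\lambda\in\mathbb R^K$ to the vector with $\lambda_k\nabla_{q^i_k}Y^i_k(x)$ in the block $q^i_k$, for $k=1,\dots,K$, and zero elsewhere. The original and the smoothed VI operators are

$$
F(x):=a(x)+\sum_{i=1}^NB^i(x)\,\partial\rho^i\big(Y^i(x)\big),\qquad
F_\tau(x):=a(x)+\sum_{i=1}^NB^i(x)\,\nabla\rho^i_\tau\big(Y^i(x)\big). \tag{4}
$$

That the gradients in (4) exist is part of what we prove. The only features of the models that matter for convergence are these:

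$$
C \text{ is nonempty, closed and convex, and } a,\ B^i,\ Y^i \text{ are continuous on } C. \tag{5}
$$

*Remark 1 (Subdifferentials of the composite objectives)*
One may also write $F$ with the subdifferential of $\rho^i\circ Y^i$ with respect to $q^i$, or block by block with respect to each $q_k^i$, as in [11, Theorem 3]. A solution for (4) is a solution for those operators too. Indeed, any $\lambda\in\partial\rho^i(Y^i(x))$ is nonnegative because $\rho^i$ is monotone. If $x'$ differs from $x$ only in $q^i$, convexity of $Y^i_k$ in $q^i_k$ then gives

$$
\rho^i(Y^i(x'))-\rho^i(Y^i(x))\ \ge\ \langle\lambda,\,Y^i(x')-Y^i(x)\rangle\ \ge\ \langle B^i(x)\lambda,\,x'-x\rangle .
$$

So the $q^i$-block of $B^i(x)\lambda$ is a subgradient of the composite function. □

## 3 Convergence of the Smoothing Scheme

The following statement will be used twice, first for $\sigma_\tau$ and then for $[\cdot]^+$.

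**Proposition 1 (Subgradients from a threshold and weights)**
*Let $\sigma:\mathbb R\to\mathbb R$ be convex, $\varepsilon\in(0,1)$ and $y\in\mathbb R^K$. Suppose that $u\in\mathbb R$ and $s\in\mathbb R^K$ satisfy*

$$
s_k\in\partial\sigma(y_k-u)\quad\text{for } k=1,\dots,K,\qquad \mathbb E[s]=1-\varepsilon . \tag{6}
$$

*Then $u$ attains the infimum in (1), and $w(s):=\frac1{1-\varepsilon}(p_ks_k)_{k=1}^K$ belongs to $\partial A_\sigma(y)$. If $\sigma$ is differentiable, then $A_\sigma$ is differentiable at $y$, with gradient $w(s)$.*

*Proof* For any $y'\in\mathbb R^K$ and $u'\in\mathbb R$,

$$
\sigma(y'_k-u')\ \ge\ \sigma(y_k-u)+s_k(y'_k-y_k)-s_k(u'-u).
$$

Multiply by $p_k/(1-\varepsilon)$, sum over $k$, and add $u'$. As $\mathbb E[s]=1-\varepsilon$, the variable $u'$ cancels on the right, leaving

$$
g(y',u')\ \ge\ g(y,u)+\langle w(s),y'-y\rangle .
$$

Taking $y'=y$ shows that $A_\sigma(y)=g(y,u)$. Taking the infimum over $u'$ then gives, for all $y'$,

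$$
A_\sigma(y)+\langle w(s),y'-y\rangle\ \le\ A_\sigma(y')\ \le\ g(y',u).
$$

The left inequality says that $w(s)\in\partial A_\sigma(y)$. If $\sigma$ is differentiable, the two outer functions of $y'$ have the same value and the same gradient $w(s)$ at $y'=y$. Hence so does $A_\sigma$. □

Item (ii) of the next theorem, with $\delta_j=\delta(\tau_j)$, is [11, Theorem 2]. Item (i) is what makes its statement meaningful.

**Theorem 1 (Convergence of inexact solutions of the smoothed VIs)**
*Let the sample space be finite, let $\sigma_\tau$ satisfy (2), and let $F$ and $F_\tau$ be given by (3) and (4), with data satisfying (5).*

(i) *For every $\tau>0$ and $\varepsilon\in(0,1)$, the infimum defining ${}^\tau\!AVaR_\varepsilon$ is attained, and this function is differentiable on $\mathbb R^K$. Thus $F_\tau$ is well defined and single-valued.*

(ii) *Let $0<\tau_j\to0$ and $\delta_j\to0$, and let $x_j\in C$ satisfy*

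$$
\big\|x_j-P_C\big(x_j-F_{\tau_j}(x_j)\big)\big\|\le\delta_j . \tag{7}
$$

*Then every accumulation point of $\{x_j\}$ solves $\mathrm{VI}(F,C)$.*

*Proof* (i) Choose $b$ with $G(b)=1-\varepsilon$, and let $y\in\mathbb R^K$. The continuous function $u\mapsto\sum_kp_kG((y_k-u)/\tau)$ is at least $1-\varepsilon$ at $u=\min_ky_k-\tau b$, and at most $1-\varepsilon$ at $u=\max_ky_k-\tau b$. By the intermediate value theorem, there are $u$ and $s$ with

$$
s_k=G\Big(\frac{y_k-u}{\tau}\Big),\qquad \mathbb E[s]=1-\varepsilon,\qquad |u|\le\|y\|_\infty+\tau|b| . \tag{8}
$$

This gives (6) for $\sigma=\sigma_\tau$. Proposition 1 yields the assertion, with $\nabla\,{}^\tau\!AVaR_\varepsilon(y)=w(s)$.

(ii) Passing to a subsequence, let $x_j\to\bar x$. Fix an agent $i$ and put $\varepsilon=\varepsilon^i$. Then $y^j:=Y^i(x_j)\to\bar y:=Y^i(\bar x)$. Let $(u_j,s^j)$ satisfy (8) for $y^j$ and $\tau_j$. These pairs are bounded, so along a further subsequence they converge to some $(\bar u,\bar s)$, with $\bar s\in[0,1]^K$ and $\mathbb E[\bar s]=1-\varepsilon$.

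If $\bar y_k>\bar u$, then $(y^j_k-u_j)/\tau_j\to+\infty$, and so $\bar s_k=1$. Likewise, $\bar s_k=0$ if $\bar y_k<\bar u$. Since $\partial[\cdot]^+(0)=[0,1]$, we have $\bar s_k\in\partial[\cdot]^+(\bar y_k-\bar u)$ in every case. Thus (6) holds at $\bar y$ for $\sigma=[\cdot]^+$, and Proposition 1 gives $w(\bar s)\in\partial AVaR_\varepsilon(\bar y)$. Consequently,

$$
\nabla\rho^i_{\tau_j}(y^j)=(1-\kappa^i)p+\kappa^iw(s^j)\ \longrightarrow\ (1-\kappa^i)p+\kappa^iw(\bar s)\in\partial\rho^i(\bar y).
$$

Extracting subsequences for each of the $N$ agents in turn, we obtain from (4) and (5) that $F_{\tau_j}(x_j)\to\bar v$ for some $\bar v\in F(\bar x)$. The limit of (7) is $\bar x=P_C(\bar x-\bar v)$. Hence $\bar x$ solves $\mathrm{VI}(F,C)$. □

*Remark 2 (No estimate of values is used)*
The argument in [11] starts from the bound $\sup_t|\sigma_\tau(t)-[t]^+|=O(\tau)$, which rests on the first moment of $d$. Theorem 1 holds even when this bound fails. For example, let $G$ be the Cauchy distribution function and $\sigma_\tau(t)=\int_0^tG(r/\tau)\,dr$. Then (2) holds. However, $G(r)$ is of order $1/|r|$ as $r\to-\infty$, so $\sigma_\tau(t)\to-\infty$ as $t\to-\infty$, and the supremum above is infinite for every $\tau>0$. □

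## 4 General Smoothings and Existence of Equilibria

We complete the picture with the other two theorems of [11]. The first, [11, Theorem 1], concerns arbitrary risk measures, and takes as hypotheses the differentiability and the continuous convergence of their smoothings. The proof below is the standard argument for gradient consistency of convex functions (cf. [6]).

Taking the risk measures to be real-valued is no restriction. A monotone, translation-equivariant function $\rho$ on $\mathbb R^K$ that is finite at one point $y^0$ satisfies $|\rho(y)-\rho(y^0)|\le\|y-y^0\|_\infty$ for all $y$.

**Theorem 2 (Convergence for general convex smoothings)**
*Assume (5). In place of (3), let $\rho^i:\mathbb R^K\to\mathbb R$ be convex, and let $\rho^i_\tau$ be differentiable convex functions such that $\rho^i_{\tau_j}(y^j)\to\rho^i(\bar y)$ whenever $\tau_j\to0$ and $y^j\to\bar y$. Then assertion (ii) of Theorem 1 holds for the operators (4).*

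*Proof* Let $x_j\to\bar x$, fix $i$, define $y^j$ and $\bar y$ as before, and put $\lambda^j:=\nabla\rho^i_{\tau_j}(y^j)$. For each $e\in\mathbb R^K$,

$$
\langle\lambda^j,e\rangle\ \le\ \rho^i_{\tau_j}(y^j+e)-\rho^i_{\tau_j}(y^j)\ \longrightarrow\ \rho^i(\bar y+e)-\rho^i(\bar y).
$$

Letting $e$ range over the coordinate vectors and their opposites shows that $\{\lambda^j\}$ is bounded. Letting $e$ be arbitrary shows that its accumulation points lie in $\partial\rho^i(\bar y)$. The last paragraph of the proof of Theorem 1 now applies. □

The existence result [11, Theorem 3] is the case $\kappa^i=1$ of the next statement. We derive it from convergence, as is done there.

**Theorem 3 (Existence of an equilibrium for the game)**
*Consider the GNEP of Section 2.2, with the risk measures $\rho^i$ in (3). If the sets $X^i_k$ are convex and compact and $C$ is nonempty, then $\mathrm{VI}(F,C)$ has a solution.*

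*Proof* Take any smoothing satisfying (2), and fix $\tau>0$. We first check that $\nabla\,{}^\tau\!AVaR_\varepsilon$ is continuous. Let $y^j\to\bar y$, and let $(u_j,s^j)$ satisfy (8) for $y^j$. These pairs are bounded and, as $G$ is continuous, each of their accumulation points satisfies (8) for $\bar y$. By Proposition 1, the bounded sequence $w(s^j)=\nabla\,{}^\tau\!AVaR_\varepsilon(y^j)$ has $\nabla\,{}^\tau\!AVaR_\varepsilon(\bar y)$ as its only accumulation point, as required.

It follows that $x\mapsto P_C(x-F_\tau(x))$ maps the nonempty compact convex set $C$ continuously into itself. By Brouwer's theorem, this map has a fixed point. Choosing such a point $x_j$ for $\tau_j=1/j$, we obtain (7) with $\delta_j=0$. The sequence $\{x_j\}\subset C$ has an accumulation point, which solves $\mathrm{VI}(F,C)$ by Theorem 1. □

Theorems 1 and 2 apply to both models. Theorem 3 is stated for the game only, since in the MCP the prices range over an unbounded set.
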